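# Built Worse, Searched Faster: How Construction Effort Sets the Scaling Exponent of Graph-Based Vector Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph indexes for vector search are usually built by insertion: each new vector runs a beam search of width $ef_{\text{construction}}$ and links to the best nodes it finds. Recent work measures a sublinear power law for the query cost of these indexes, and analyzes it with $ef_{\text{construction}}=\infty$, regarded as the most favorable setting. We ask whether that setting really is the most favorable, and how the exponent depends on the width.

On random high-dimensional data, unlimited width turns out to be the worst choice. We fix the number of links per insertion and retain reverse links. (1) With unlimited width, every traversal needs $N^{1-o(1)}$ distance computations to reach any fixed positive recall. (2) With constant width, the same algorithm builds the index with about $N^{3/2}$ distance computations, and beam search reaches recall $1-o(1)$ at cost $N^c$ with $c<1$. This separation holds in dimension $\Theta(\log N)$, for queries drawn from the data distribution.

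For widths growing as $N^b$, we determine the build and query exponents for every $0<b<1$ when each insertion adds one link. The query exponent is a sawtooth function of $b$. For a query with correlation $\gamma\le1/\sqrt2$ to its target, the minimum is $(2+\gamma^2)/(2+3\gamma^2)$, and this bound is achievable with any constant number of links. It agrees with the best linear-space hashing exponent up to $O(\gamma^4)$.

## 1 Introduction

A graph-based vector index answers a query by walking from an entry point toward the query. NSW [10], HNSW [11], and Vamana [15] use the same walk to build the graph. The parameter $ef_{\text{construction}}$ controls how hard each new vector searches for its neighbors.

**The Sublinear Power Law.** Faghfoor Maghrebi, Eslami, and Dayan [6] find that query cost at fixed recall grows like $N^c$, with $c<1$, while the intrinsic dimensionality is of order $\log N$. Their fitted exponent decreases with $ef_{\text{construction}}$. Their theory of insertion sets $ef_{\text{construction}}=\infty$, so that every vector receives its true nearest predecessors. Both treat a narrow beam as an approximation to an ideal graph. This suggests a question: *does a more accurate construction give a smaller exponent?*

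**What a Narrow Beam Adds.** Suppose each insertion evaluates $T$ nodes. In high dimension, each of them has roughly a $1/T$ chance of being the closest. The entry point is evaluated every time, so it collects about $N/T$ links. Under exact insertion, it collects almost none. Under a constant beam, $T$ is comparable to its degree, and both settle near $\sqrt N$. Its neighbors are also evaluated every time, and they grow equally fast. The graph thus becomes an inverted file with $\sqrt N$ lists.

**Core Contribution: A Separation.** We prove that exact insertion forces nearly linear query cost on uniform spherical data (Theorem 1). The power-law lower bound that [6] argues for this graph therefore has exponent one. We then prove that every constant width gives a sublinear power law, with the same $O(N)$ edge budget (Theorem 2). To our knowledge, this is the first sublinear query guarantee in high dimension for a graph built by its own finite-width beam search.

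**Additional Contribution: The Full Trade-off.** We derive the exponents between these extremes (Theorem 3) and find the best width (Section 5). The positive results concern a single-layer graph that keeps its reverse links. Discussion 1 explains their scope.

## 2 Background

**Beam Search.** A search of width $B$ first evaluates the entry point $r$. Its *list* consists of the $B$ evaluated nodes closest to the query. It repeatedly *expands* the closest unexpanded node of the list by evaluating all of that node's neighbors, and it stops when the whole list is expanded. Its cost is the number of evaluated nodes.

**Insertion.** The data $p_1,\dots,p_N$ are independent and uniform on $\mathbb S^{d-1}$. We write $p_i=g_i/|g_i|$ with $g_i$ standard Gaussian, and take $r=p_1$. To insert $p_{i+1}$, we search for it with width $B_i\ge M$, where $M$ is a constant. We join it by undirected edges to the first node of the final list and to a subset of the next $M-1$ nodes. Any rule that looks only at these $M$ nodes and the new point may choose the subset.

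Keeping all $M$ gives NSW with a fixed entry point. For a constant width, taking $M$ equal to the width allows the pruning rules of HNSW and Vamana to be applied to the whole list. The case $B_i=M=1$ is essentially the insertion rule of Navarro and Reyes [13] with unbounded arity.

**Queries.** We use two standard models.

- A *uniform query* is independent of the data and uniform on the sphere. Its target $p_I$ is its nearest neighbor. Here we assume $(\ln N)/d\to\rho>0$, which is the sparse regime of [6]. The cosine between query and target tends to $\gamma_\rho=\sqrt{1-e^{-2\rho}}$.
- A *planted query* has direction $\gamma g_I+\sqrt{1-\gamma^2}\,g'$, where $0<\gamma<1$, the index $I$ is uniform, and $g'$ is a fresh Gaussian. Its target is $p_I$.

**Earlier Analyses.** Laarhoven [8] analyzes planted queries on threshold graphs. His trade-off is sublinear only with $N^{1+\Omega(1)}$ edges, whereas hashing attains exponent $1-\gamma^2$ in near-linear space [1]. Prokhorenkova and Shekhovtsov [14] analyze beam search on threshold graphs for $d\ll\log N$. Bhamidi et al. [2] analyze an explicit hierarchy for $d=o(\log N/\log\log N)$.

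Lu [9] determines the polynomial degree that greedy search needs to succeed from every entry when $d=\Theta(\log N)$. He also proves lower bounds for adaptive local exploration when $d\ll\log N$, and Theorem 1 concerns the same kind of exploration. Diwan et al. [5] show that average degree about $\sqrt N$ suffices, and can be necessary, for greedy routing between all pairs of data points.

In these works the edges come from an explicit construction. Here they depend on the outcomes of all earlier searches. Chávez [4] studies this feedback experimentally, and Munyampirwa et al. [7] observe that hubs carry much of the search traffic in practice.

## 3 How Construction Effort Affects Scaling

"With high probability" (whp) means with probability tending to one as $N\to\infty$. The *build cost* is the total cost of all insertion searches.

The *query cost is at most $Q$* if, whp, some search width finds the target at cost at most $Q$ for a $1-o(1)$ fraction of queries. It is *at least $Q$* if, whp, for a $1-o(1)$ fraction of queries no width finds the target at smaller cost. We write $N^{c\pm\varepsilon}$ for a pair of such bounds.

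### 3.1 The Problem: Exact Insertion

**Theorem 1 (Exact Insertion Is Linear).** *Let $B_i=\infty$, $d=\Omega(\log N)$, and $\varepsilon>0$. Consider any algorithm that starts at $r$ and reads adjacency lists, with coordinates, of nodes it has already seen. In either query model, it sees the target within $N^{1-\varepsilon}$ reads with probability $o(1)$.*

Pruning each adjacency list further, based on the positions of its members, cannot help, because the algorithm could do this itself.

### 3.2 The Impact of a Narrow Beam

**Theorem 2 (Constant Width).** *Fix $B_i=B\ge M$, $\gamma$, and $\varepsilon>0$. There is a constant $C$ such that the following hold whp when $d\ge C\ln N$.*

1. *The build cost is $N^{3/2\pm\varepsilon}$.*
2. *The planted query cost is $N^{1-\gamma^2/2\pm\varepsilon}$.*
3. *The uniform query cost is at most $N^{1-(1-\varepsilon)\gamma_\rho^2/2}$.*

### 3.3 Scaling with Wider Beams

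Now let $B_i=\max(M,\lceil i^b\rceil)$ with $0<b<1$. For this schedule we add a warm-up: the first $n_0$ points form a star centered at $r$, where $n_0\to\infty$ and $n_0=N^{o(1)}$.

Define $x>y>0$ by
$$x+y=1-b,\qquad x+\sum_{i\ge0}(x-iy)_+=1. \tag{1}$$
The solution is unique, because the left side of the second equation increases from $1-b$ to infinity as $x$ goes from $(1-b)/2$ to $1-b$. Put
$$k=\lceil x/y\rceil,\qquad F(z)=x+\sum_{i\ge0}(x-iy-z)_+ .$$
We will see that $r$ has degree about $N^x$ and that an insertion expands an $N^{-y}$ fraction of the nodes it evaluates.

**Theorem 3 (Growing Width).** *Fix $b,M,\gamma$, and $\varepsilon>0$. There is a constant $C$ such that the following hold whp when $d\ge C\ln N$.*

1. *If $M=1$ or $b<2/5$, the build cost is $N^{2-x\pm\varepsilon}$.*
2. *If $M=1$, the planted query cost is $N^{F(\gamma^2y)\pm\varepsilon}$. If also $x/y$ is not an integer, the uniform query cost is $N^{1-(1\pm\varepsilon)ky\gamma_\rho^2}$.*
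3. *For every $M$, if $\gamma^2\le1/2$ and $b=2\gamma^2/(2+3\gamma^2)$, the planted query cost is at most $N^{(2+\gamma^2)/(2+3\gamma^2)+\varepsilon}$.*

## 4 Theory of Insertion

We first treat exact insertion. We then describe beam search as a percolation process, use this description to determine the graph that insertion builds, and finally analyze queries on that graph.

We use the martingale Chernoff bounds throughout. If the conditional probabilities of a sequence of events sum to at most $s$, more than $2s+u$ of the events occur with probability at most $e^{-u}$. If they have fixed lower bounds summing to $s$, fewer than $s/2$ occur with probability at most $e^{-s/8}$.

### 4.1 Exact Insertion

Under exact insertion all degrees are small, and a constant number of edges almost erases the memory of where a walk began.

*Proof of Theorem 1.* We first bound the density of a short walk, then compare an arbitrary traversal with such walks.

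**Forgetting.** A *cap step* moves to a uniform point in a cap about the current point, of mass between $1/N$ and $1/2$. We claim that, for a constant $h$, any $h$ cap steps produce a density at most $N^{\varepsilon/2}$ relative to the uniform measure.

For $0\le c<1$, the cap $\{u:\langle u,w\rangle\ge c\}$ has mass at most $(1-c^2)^{(d-1)/2}$, and at least that quantity divided by $O(1+c\sqrt d)$ [3]. Our caps therefore have $c\le\bar c$, where $\bar c$ is bounded away from one and $d\bar c^2\le3\ln N$.

On the cap, the Poisson kernel $P_c(w,u)=(1-c^2)/|u-cw|^d$ is at least $(1-c^2)^{1-d/2}$. So a cap step has density at most $O(\sqrt{\ln N})P_c$. Poisson kernels compose as $P_c*P_{c'}=P_{cc'}$. After $h$ steps the density is thus at most
$$O(\sqrt{\ln N})^h(1-\bar c^{\,h})^{-d}\le N^{6\bar c^{\,h-2}+o(1)}$$
for large $h$, which proves the claim.

**A Supergraph.** Let $\Lambda=\ln^2N$. Call $p_i$ and $p_j$ *close* if one lies in the cap of mass $\min(1,\Lambda/\max(i,j))$ about the other. Whp, each $p_j$ is close to at least $\min(M,j-1)$ earlier points and to at most $\ln^4N$ points in total.

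A *probe* of a known node reveals all points close to it. A node's adjacency list is determined by probing it and all points close to it. The algorithm can therefore be simulated with $T=N^{1-\varepsilon+o(1)}$ probes. We also reveal the first $m=\lceil2\Lambda T\rceil$ points for free.

**Adaptive Exploration.** Condition on a uniform query. Each unrevealed point is uniform outside a union of caps of total mass at most $T\Lambda/m\le1/2$. Its conditional density is therefore at most $2$.

Give the free points generation zero. A point first revealed by probing $w$ has generation one more than $w$. The expected measure of the points revealed by probing $p_i$ is dominated by a sum of cap steps, one for each index $j>m$, with weights $2\Lambda/\max(i,j)$. These weights do not depend on positions, and they sum to at most $D=2\Lambda(1+\ln N)$.

Let $f\ge0$ be a function on the sphere. Cap steps preserve the uniform measure, so generation $\ell<h$ contributes at most $mD^\ell\int f$ to the expected sum of $f$ over revealed points. Every later point is an $h$-th descendant of a revealed point. Applying the domination $h$ times bounds the contribution of these points by $(m+DT)D^hN^{\varepsilon/2}\int f$. Hence
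$$\mathbb E\sum_{w\text{ revealed}}f(w)\le N^{1-\varepsilon/2+o(1)}\int f. \tag{2}$$
Take $f$ to be the indicator of the cap of mass $\Lambda/N$ about the query. This cap contains the target whp, and the right side of (2) is $o(1)$.

For a planted query $q$, condition on $q$ and on $I$, which exceeds $N/\ln N$ whp. Run the probing algorithm with $p_I$ deleted, so that (2) applies. This run agrees with the real one until it probes a point close to $p_I$. Let $f(w)$ be the conditional probability that $p_I$ lies in the cap of mass $\Lambda/I$ about $w$. Then $\int f=\Lambda/I$, and (2) again gives $o(1)$. ∎

### 4.2 Anatomy of Beam Search

**Scores.** Whp all pairs of data points satisfy $|\langle p_i,p_j\rangle|\le\mu:=\sqrt{6\ln N/d}$. We stop the construction if this fails. Taking $C$ large makes $\mu$ as small as needed.

Fix a graph on at most $2t$ such points. A search for the direction of a fresh Gaussian $g$ ranks nodes by the scores $Z_v=\langle g,v\rangle$. These are standard normal, with correlations at most $\mu$ in absolute value. Table 1 fixes our notation.

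**Table 1: Notation for the proofs.**

| Term | Meaning |
|---|---|
| $v$ is $z$-open | $Z_v\ge\sqrt{2z\ln t}$, which has probability about $t^{-z}$ |
| $R(z)$ | Nodes other than $r$ reachable from $r$ by a path whose nodes after $r$ are all $z$-open |
| $V(z)$ | The node $r$ and all neighbors of $R(z)\cup\{r\}$ |
| depth, $n_\ell$ | Graph distance from $r$; number of nodes of depth $\ell\ge1$ |

Below, $\eta>0$ is a small constant, and $\mu$ and $1/t$ are small in terms of it. Constants in $O(\eta)$ and $O(\varepsilon)$ may depend on $b,B,M$, and the planted $\gamma$, but not on $\rho$.

**Lemma 4 (Sandwich).** *A search of width $B$ expands no node outside $R(z)\cup\{r\}$ before it has expanded all of $R(z)$. Moreover:*

1. *If $|R(z)|<B$, it evaluates all of $V(z)$. The same holds if $|R(z)|=B$ and $r$ is not $z$-open.*
2. *If $|R(z)|\ge B$, it expands only nodes of $R(z)\cup\{r\}$.*

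*Proof.* While part of $R(z)$ is unexpanded, some evaluated node of $R(z)$ is unexpanded. By induction, the best unexpanded evaluated node then lies in $R(z)$. Only expanded nodes outscore it, so in case 1 it is on the list. Once $R(z)$ is exhausted, no unexpanded evaluated node is $z$-open, so in case 2 none is on the list. ∎

**Lemma 5 (Joint Tails).** *Let $v_1,\dots,v_m$ be distinct, let $m\mu\le\eta/3$, and let $z_1,\dots,z_m\ge0$ have sum $S$. The probability that each $v_j$ is $z_j$-open lies between $c(m,\eta)\,t^{-(1+\eta)S}$ and $t^{-(1-\eta)S}$, where $c(m,\eta)>0$.*

*Proof.* The covariance matrix has eigenvalues in $1\pm\eta/3$. For the upper bound, apply the Gaussian tail bound to $\sum_j\sqrt{z_j}Z_{v_j}$. For the lower bound, integrate the density over the unit cube whose lowest corner is the vector of thresholds. ∎

The construction performs many insertions, so we need very small failure probabilities. The next lemma provides them. It follows the principle that a threshold is sharp when no single location decides it, which Muirhead, Rivera, and Vanneuville [12] develop for Gaussian percolation.

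**Lemma 6 (Sharp Threshold).** *Fix $\kappa>0$ and numbers $s_v\in[2\kappa,2]$. Put $\lambda=\sqrt{2\ln t}$ and $U(\sigma)=\{v:Z_v\ge(s_v-\sigma)\lambda\}$. Let $\mathcal E$ be an increasing family of node sets with $\Pr[U(0)\in\mathcal E]\ge2/3$. If $\mu$ and $1/t$ are small in terms of $\kappa$, then $\Pr[U(2\kappa)\notin\mathcal E]\le t^{-9}$.*

*Proof.* Let $J=\lceil18/\kappa^2\rceil$ and $\tau=\kappa/(3J)$. We first show that, uniformly over increasing $\mathcal E$ and $0\le\sigma\le\kappa-3\tau$,
$$\Pr\big[U(\sigma)\in\mathcal E\text{ and }U(\sigma+3\tau)\setminus\{u\}\notin\mathcal E\text{ for some }u\big]=o(1). \tag{3}$$
Define $U_u$ like $U$, but on the nodes other than $u$ and with $g-Z_uu$ in place of $g$. It is independent of $Z_u$. When $|Z_u|\le2\lambda$, this replacement changes each score by at most $2\mu\lambda\le\tau\lambda/2$. Let
$$A_u=\{U_u(\sigma+\tau/2)\cup\{u\}\in\mathcal E,\ \ U_u(\sigma+5\tau/2)\notin\mathcal E\}.$$
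With probability $1-o(1)$ all $|Z_u|\le2\lambda$. In that case, the event in (3) implies $A_u$ and $u\in U(\sigma)$ for some $u$.

Suppose instead that $A_u$ holds and $s_u-Z_u/\lambda\in(\sigma+\tau,\sigma+2\tau)$. Then $u$ is the node whose arrival first puts $U(\cdot)$ in $\mathcal E$. These events are disjoint for different $u$. The probability in (3) is therefore at most
$$o(1)+\max_u\frac{\Pr[s_u-Z_u/\lambda\le\sigma]}{\Pr[s_u-Z_u/\lambda\in(\sigma+\tau,\sigma+2\tau)]}=o(1).$$

Apply (3) $J$ times, each time replacing the family by those of its sets that stay in it after any one deletion. With probability at least $1/2$, the set $U(\kappa)$ stays in $\mathcal E$ after any $J$ deletions. By Gaussian isoperimetry, except with probability $t^{-9}$, the vector $g$ is within distance $3\lambda$ of some $g'$ with this property.

If $m$ nodes have $\langle g'-g,v\rangle>\kappa\lambda$, then summing over them gives $m\kappa\le3\sqrt{m+\mu m^2}$. For $\mu\le\kappa^2/18$ this forces $m\le J$. Hence $U(2\kappa)\in\mathcal E$ for $g$. ∎

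**Lemma 7 (Many Open Paths).** *Consider a rooted tree on the data with $n$ nodes at a constant depth $\ell$, called leaves. Let $m\le\ell$, let $S_j=z_1+\dots+z_j$, and let $S=S_m$. Suppose the tree is* spread*: every node at depth $j\le m$ has at most $nt^{-S_j}$ leaves in its subtree. Let $X$ count the leaves whose path from the root is $(1-\eta)z_j$-open at depth $j$, for each $1\le j\le m$. Then $X\ge nt^{-(1+\eta)S}$*

1. *with probability $1-o(1)$, if all $z_j$ equal a fixed $z>0$;*
2. *with probability at least $1-t^{-9}$, if all $z_j\in[\eta,2]$.*

*The required bound on $\mu$ depends only on $\eta$ and $\ell$.*

*Proof.* Let $X_0$ be the count with thresholds $z_j$. Apply Lemma 5 with a parameter $\eta'$ that is small in terms of $\eta$ and $\ell$. Grouping pairs of leaves by how many constrained nodes they share gives
$$\mathbb EX_0\ge c\,nt^{-(1+\eta')S},\qquad \mathbb EX_0^2\le\sum_{j=0}^m n^2t^{-S_j}t^{-(1-\eta')(2S-S_j)}\le(m+1)n^2t^{-2(1-\eta')S}.$$
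By Paley–Zygmund, $X_0\ge\mathbb EX_0/2$ with probability $\Omega(t^{-4\eta'S})$. By isoperimetry, with probability $1-o(1)$ the vector $g$ is within $5\sqrt{\eta'S\ln t}$ of this event. That distance is at most $(\eta/4)\sqrt{2z_j\ln t}$ for each $j$, which proves part 1. Part 2 follows from Lemma 6 with $s_v=(1-\eta/4)\sqrt{z_j}$ at depth $j$ and $2\kappa=\eta^{3/2}/4$. ∎

**Counting Paths.** Every node has at most $M$ older neighbors. A subgraph with $n$ nodes and maximum degree $\Delta$ therefore has at most
$$n(2M)^j\Delta^{j/2} \tag{4}$$
paths with $j$ edges. Indeed, fix which steps go to younger nodes, and traverse the path from the end that makes at most half of the steps do so.

### 4.3 The Graph at Constant Width

*Epoch $t$* consists of the insertions into graphs with $t,\dots,2t-1$ nodes. In this subsection, $t$ runs over powers of two. Probabilities for an insertion are conditional on the past.

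**Lemma 8 (Two Layers of Hubs).** *There is $a=1/2+O(\eta)$ such that, whp, the following hold throughout all epochs $t\ge\sqrt N$.*

1. *All degrees are at most $t^{1/2+O(\eta)}$, and $\deg r\ge t^{1/2-O(\eta)}$.*
2. *With probability $1-O(t^{-5})$, an insertion expands $O(1)$ nodes, all in $R(1/2-O(\eta))\cup\{r\}$. With probability $1-o(1)$, it evaluates no $a$-open node.*
3. *Each node of depth at most one ends first on the list with probability at least $t^{-1/2-O(\eta)}$.*

*Proof.* Fix a large power of four, $t_0$.

**Maximum Degree.** Call $v$ *heavy* if $\deg v\ge t^{5\eta}$, and put $w(v)=\log_t\deg v-4\eta$. Apply Lemma 7 to the star around $v$, with $z_1=\log_t\deg v-2\eta$. Except with probability $2t^{-8}$, every heavy $v$ has at least $B$ neighbors that are $w(v)$-open.

A linked node has been expanded and remains on the list, so a linked heavy node $v$ is itself $w(v)$-open. Its link probability is thus at most $t^{O(\eta)}/\deg v$. After its degree reaches $\sqrt t$, it gains at most $t^{1/2+O(\eta)}$ links during the epoch, except with superpolynomially small probability. Summing over epochs from $\sqrt{t_0}$ onward bounds all degrees by $\Delta=t^{1/2+O(\eta)}$ for $t\ge t_0$.

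**Inductive Step.** Suppose $\deg r\ge t^{1/3}$. By Lemma 4, the search expands only $R(w(r))\cup\{r\}$, and $w(r)\ge1/3-4\eta$. By (4) and Lemma 5, a path from $r$ with $100$ further $w(r)$-open nodes exists with probability at most $t^{26-100/3+O(\eta)}\le t^{-5}$.

The *parent* of an evaluated node is the node whose expansion first evaluated it. Outside the failure events above, each expanded node has a chain of parents of length below $100$. Each node on the chain is among the $B$ best neighbors of its parent. So $O(1)$ nodes are expanded, and each chain node with a heavy parent $v$ is $w(v)$-open.

In a union bound over chains, a step from $v$ has $\deg v$ choices and contributes a probability factor of at most $t^{O(\eta)}/\deg v$. An $a$-open node is therefore evaluated with probability at most $\Delta t^{-a+O(\eta)}$. This is $o(1)$ for $a=1/2+K\eta$ with $K$ large.

Next fix $u$ of depth at most one, which is always evaluated. Repeat the union bound, starting the chain at $u$ whenever it contains $u$. The probability that $u$ and some other evaluated node are both $a$-open is at most $\Delta t^{-2a+O(\eta)}$. For large $K$, this is negligible compared with $\Pr[u\text{ is }a\text{-open}]$, which proves part 3. By Chernoff, $r$ ends the epoch with degree at least $t^{1/2-O(\eta)}\ge(2t)^{1/3}$.

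**Base Case.** As $N\to\infty$, the Gram matrix of the first $2t_0$ points tends to the identity. In epoch $t_0$ we may therefore treat scores as independent, at a cost of $o(1)$ in total variation.

The scores other than $Z_r$, in order of evaluation, are then independent and identically distributed. An expanded node must be among the best $B$ seen up to its evaluation. The expected number of such nodes is at most $B(1+\ln2t_0)$. So, with probability at least $3/4$, at most $m=\lceil\Delta(1+4B(1+\ln2t_0))\rceil$ nodes besides $r$ are evaluated.

With probability at least $3/4$, none of the first $m$ scores lies in the top $1/(4m)$ quantile. Both statements hold conditionally on $Z_r$. Thus $r$ ends first with probability at least $1/(8m)$, and it finishes the epoch with degree at least $t_0^{1/2-O(\eta)}$.

The Chernoff failure probabilities are summable over epochs. Letting $N\to\infty$ and then $t_0\to\infty$ completes the proof. ∎

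Each late insertion costs at least $\deg r$ and has expected cost $O(\Delta)$. This proves Theorem 2(1). Part 3 of the lemma, applied in the last complete epoch, also gives
$$n_2\ge N^{1-O(\eta)}. \tag{5}$$

### 4.4 The Graph at Growing Width

**Setting.** Assume $M=1$ or $b<2/5$. We always have $y<x<1/2$. When $b<2/5$, we also have $k=2$, $3x-y=1$, and $x<2y$. Put $e_0=0$ and $e_\ell=x+\sum_{i=0}^{\ell-2}(x-iy)_+$ for $\ell\ge1$. This sequence is concave, and (1) gives
$$e_k<e_{k+1}=1,\qquad\max_\ell(e_\ell-\ell y)=e_k-ky=b. \tag{6}$$
Choose $\eta\ll\theta\ll\varepsilon\ll1$, each small in terms of the next. It suffices to prove the theorems with $O(\varepsilon)$ in place of $\varepsilon$.

If $M=1$, let $\operatorname{lev}(u)$ be the depth of $u$ and let $L=\lceil20/y\rceil$. Otherwise, let $\operatorname{lev}(u)$ be the smaller of the depth and $2$, and let $L=\lceil20/(2y-x)\rceil$. Epochs now have $t=2^jn_0$. Define
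$$\Phi(z)=\sum_{\ell=1}^Ln_\ell\,t^{-\ell z}.$$
We will show that three invariants hold at the start of every epoch:

- **(I1)** Every $u\ne r$ has degree at most $t^{(x-(\operatorname{lev}(u)-1)y)_++\varepsilon}$.
- **(I2)** Every $u\ne r$ has at most $t^\eta$ neighbors of depth one.
- **(I3)** $\Phi(y-\theta)\ge t^b$.

The initial star satisfies all three. Within an epoch $\Phi$ only increases, so (I3) persists. Call a graph within an epoch *regular* if it satisfies (I3), and satisfies (I1) and (I2) with $2t$ in place of $t$.

**Routes.** A *route* is a path from $r$ with exactly one node of depth one. Every nontrivial path from $r$ can be shortened to a route by jumping to its last node of depth one. A *tail at $v$* is a final segment of a route that starts at $v\ne r$, possibly with no edges.

**Lemma 9 (No Dominant Node).** *In a regular graph, let $y-2\theta\le z\le2$. Give weight $t^{-jz}$ to each path with $j\le L$ edges, and put $\nu=(x-y)/2$.*

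1. *The routes to $u$ weigh at most $t^{2\eta-\operatorname{lev}(u)z}$, and all routes together weigh at most $t^{2\eta}\Phi(z)$.*
2. *The tails at any one node weigh at most $t^{b-\nu}$.*
3. *The routes with exactly $L$ edges weigh at most $t^{-8}$.*

*Proof.* For $M=1$ the graph is a tree, so parts 1 and 3 are immediate. By (I1), the tails with $j$ edges at a given node have weight exponent at most
$$\sum_{i<j}\big((x-iy)_+-y\big)+O(\varepsilon)\le\sum_{i\ge1}(x-iy)_++O(\varepsilon)=1-2x+O(\varepsilon).$$
Since $1-2x=b-2\nu$, part 2 follows.

For $M\ge2$, nodes of depth at least two have degree at most $\delta=(2t)^{x-y+\varepsilon}$, and $\delta t^{-z}\le t^{-(2y-x)/2}$. Walking backward, at most $\delta^{\ell-2}(2t)^\eta$ routes with $\ell\ge2$ edges end at a given node. Walking forward from depth two, there are at most $n_2(2t)^\eta\delta^{\ell-2}$ such routes in total. These bounds give parts 1 and 3. A tail has at most $(2t)^{x+\varepsilon}$ choices for its first step and $\delta$ for each later step. Since $x-y=1-2x$, part 2 follows. ∎

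**Lemma 10 (One Insertion).** *In a regular graph, define $z\in[y-\theta,1]$ by $\Phi(z)=t^b$, and put $a=b+z$. With probability $1-O(t^{-4})$:*

1. *the insertion evaluates at least $t^{a-O(\eta)}$ nodes;*
2. *each evaluated node other than $r$ ends a route with at most $L$ edges whose interior nodes are $(z-O(\eta))$-open;*
3. *each linked node is $(a-O(\eta))$-open.*

*The expected cost is at most $t^{a+O(\eta)}$. If $z\le y$, each node of depth $\ell<k$ ends first with probability at least $t^{-a-(\ell-1)_+z-O(\eta)}$.*

*Proof.* Let $z_-=z-6\eta$ and $z_+=z+K\eta$, with $K$ large. By Lemmas 5 and 9(3), except with probability $t^{-7}$, no route with $L$ edges is $z_-$-open after $r$. We may thus restrict attention to routes with at most $L$ edges.

**The Search Covers $V(z_+)$.** Given $m$ nodes of $R(z_+)$, choose open routes to them in turn. From each route, retain the part starting at its last node on a previously retained part, or the whole route if there is no such node. Each retained part is a route or a tail at one of at most $mL$ earlier nodes. The nodes it adds are new, and the parts determine the $m$ endpoints. By Lemmas 5 and 9, the $m$-th moment of the restricted count is at most
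$$\big(t^{O(\eta)}\Phi(z_+)+mL\,t^{b-\nu+O(\eta)}\big)^m\le t^{m(b-\eta)},$$
because $\Phi(z_+)\le t^{b-K\eta}$. Take $m=\lceil4/\eta\rceil$. Except with probability $O(t^{-4})$ we have $|R(z_+)|<t^b\le B_i$, and Lemma 4 applies.

**Large Open Sets.** Choose $\ell\le L$ with $n_\ell\ge t^{b+\ell z}/L$. By Lemma 9(2), a node of depth $j\ge1$ in a breadth-first tree has at most $Ln_\ell t^{-jz-\nu}$ descendants at depth $\ell$. The tree is therefore spread in each of the following three applications of Lemma 7(2).

- With threshold $z-4\eta$ at all $\ell$ depths, we get $|R(z_-)|\ge t^{b+\eta}\ge B_i$. Lemma 4 gives part 2.
- With threshold $z_+/(1-\eta)$ at the first $\ell-1$ depths, we get $|V(z_+)|\ge t^{a-O(\eta)}$. This gives part 1, and is immediate if $\ell=1$.
- Adding threshold $a-O(\eta)$ at depth $\ell$, with a large enough constant, leaves at least $M$ such nodes in $V(z_+)$. This gives part 3.

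The bound on expected cost follows from part 2 and Lemmas 5 and 9(1).

**Ending First.** Let $z\le y$, let $u$ have depth $\ell<k$, and let $P$ be a shortest path from $r$ to $u$. Put $a'=a+K'\eta$. Let $A$ be the event that the interior of $P$ is $z_+$-open and $u$ is $a'$-open. Lemma 5 gives
$$\Pr[A]\ge t^{-a'-(\ell-1)_+z-O(\eta)}\ge t^{-2}.$$
On $A$, outside the failure events above, $u$ is evaluated. It ends first unless another evaluated node $w$ is $a'$-open.

The case $w\in P$ has probability at most $t^{-b+O(\eta)}\Pr[A]$. Otherwise, take the route to $w$ from part 2 and cut it at its last node on $P$. By Lemmas 5 and 9, this case has probability at most
$$\Pr[A]\;t^{z-a'+O(\eta)}\big(\Phi(z_-)+Lt^{b-\nu}\big)\le\Pr[A]\;t^{-K'\eta+O(\eta)}.$$
The hidden constant does not depend on $K'$, so a large $K'$ completes the proof. ∎

**Lemma 11 (Self-Correction).** *Whp the graph is regular at all times after the warm-up. In epochs $t\ge\sqrt N$, we have $\deg r\le t^{x+\varepsilon}$ and $z=y\pm O(\varepsilon)$.*

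*Proof.* Assume the invariants at the start of an epoch, and stop if regularity fails. By Lemmas 5, 9, and 10, and since $z\ge y-\theta$, an insertion links to $u\ne r$ with probability at most
$$t^{-1+x-(\operatorname{lev}(u)-1)y+O(\theta)}+O(t^{-4}). \tag{7}$$
It links to $r$ with probability at most $t^{-1+x+O(\theta)}$. It links to both $u$ and $r$ with probability at most $t^{-2+2x+O(\theta)}\le1/t$.

By Chernoff, during the epoch each $u\ne r$ gains at most $t^{(x-(\operatorname{lev}(u)-1)y)_++O(\theta)}$ neighbors, of which at most $M+2+t^{\eta/2}$ have depth one. A node's level is fixed at birth, and these gains are negligible compared with the bounds in (I1) and (I2). Both invariants therefore hold with $2t$ in place of $t$, and we never stop.

To restore (I3), it suffices that $z\ge y-\theta/2$ at the end of the epoch, since replacing $t$ by $2t$ changes $\Phi$ by only a constant factor. Suppose this fails. Then $z<y-\theta/2$ throughout the epoch, because $z$ never decreases within it. By Lemma 10, each node of depth $\ell<k$ ends first with probability at least $t^{-1+x-(\ell-1)_+y}$.

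Split the epoch into $k$ equal blocks. In the first block, $r$ ends first for $\Omega(t^x)$ new points. In block $j\ge2$, each point obtained in block $j-1$ ends first for $\Omega(t^{x-(j-2)y})$ new points. These exponents are positive, so Chernoff applies. We obtain $\Omega(t^{e_k})$ distinct nodes of depth at most $k$. By (6), $\Phi(y-\theta/2)=\Omega(t^{b+\theta/2})>t^b$, a contradiction.

The failure probabilities are superpolynomially small in $t$, so their sum tends to zero as $n_0\to\infty$. Summing the gains of $r$ gives its degree bound. Together with (I1), this gives
$$n_\ell\le t^{e_\ell+O(\varepsilon)}\quad(M=1),\qquad n_\ell\le t^{2x+(\ell-2)(x-y)+O(\varepsilon)}\quad(M\ge2)$$
for bounded $\ell$. In both cases $\Phi(y)\le t^{b+O(\varepsilon)}$, so $z\le y+O(\varepsilon)$. ∎

Late insertions therefore cost $t^{b+y\pm O(\varepsilon)}=t^{1-x\pm O(\varepsilon)}$. This proves Theorem 3(1).

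### 4.5 Query Cost

From now on, openness for queries is defined with $t=N$. We set $y=1/2$ for constant width, and $\gamma=\gamma_\rho$ for uniform queries. The key fact is that a query can follow the route along which its target was inserted.

**Lemma 12 (Bottleneck).** *Let $z^\pm=\gamma^2(y\pm K\varepsilon)$ for a large constant $K$. In the settings of Sections 4.3 and 4.4, the target lies in $V(z^-)$ whp. If the width is constant or $M=1$, it lies outside $V(z^+)$ whp.*

*Proof.* Start with a planted query. For any set of at most $\ln N$ nodes $w\ne p_I$ determined by the data and $I$, whp
$$Z_w=\gamma\langle g_I,w\rangle+o(\sqrt{\ln N}). \tag{8}$$
Whp the target is inserted in an epoch $t=N^{1-o(1)}$. By Lemmas 8, 10, and 11, its first neighbor ends a path of bounded length whose nodes after $r$ were $(y-O(\varepsilon))$-open for $g_I$. Equation (8) gives the first claim.

At constant width, whp the target is not adjacent to $r$ and has degree at most $\ln N$. By Lemma 8(2), all but $o(N)$ edges $p_ip_j$ with $i<j$ have $\langle g_j,p_i\rangle\le\sqrt{(1+O(\eta))\ln N}$. All norms $|g_i|$ are $(1\pm O(\mu))\sqrt d$ whp, so this bound also holds with $i$ and $j$ exchanged. By (8), no neighbor of the target is $z^+$-open.

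At growing width with $M=1$, the target's parent has depth at most one with probability at most $t^{2x-1+O(\varepsilon)}=o(1)$. Otherwise, Lemmas 10 and 11 bound the probability that its ancestor of depth one was $(y+K\varepsilon/2)$-open for $g_I$ by
$$o(1)+\sum_{\ell=2}^Lt^{e_\ell-(\ell-1)y-(b+y)-K\varepsilon/2+O(\varepsilon)}.$$
This is $o(1)$ by (6). By (8), that ancestor is not $z^+$-open for the query, and every path to the target passes through it.

Finally, consider a uniform query $q$. The law of $(\text{data},I,q)$ has density at most $N$ relative to the law in which all three are independent and $I$ is uniform. Except with probability $e^{-\omega}$, the query lies in the cap of mass $\omega/N$ about $p_I$. On this event, the law is at most $\omega$ times the law in which $I$ is independent of the data and $q$ is uniform in that cap. Under the latter law, $\langle q,p_I\rangle\to\gamma_\rho$ and the component of $q$ orthogonal to $p_I$ has uniform direction. So (8) holds and the argument above applies. Letting $\omega\to\infty$ completes the proof. ∎

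**From Bottlenecks to Costs.** By Lemma 4, whenever the target is outside $V(z^+)$, finding it costs at least $|V(z^+)|$. Conversely, a width $E$ with $|R(z^-)|<E\le|R(z')|$ finds it at cost at most $|V(z')|$.

For uniform queries we can always take $z'=(1-\eta)z^-$. Let $E$ be the least integer with $\Pr[|R(z^-)|\le E]\ge1-1/\ln N$. Equality is harmless in Lemma 4, because $r$ is not $z^-$-open whp. By minimality, $|R(z^-)|\ge E$ with probability at least $1/\ln N$. Isoperimetry then gives $|R(z')|\ge E$ whp.

Given the data, the Gaussian behind a uniform query is fresh, but a planted query is not. The next lemma transfers our estimates to it.

**Lemma 13 (Transfer).** *Fix $z>0$, and take all thresholds equal to $z$. Whp over the data, planted queries satisfy the upper bound of Lemma 5 up to a factor $2$ and an additive $O(\ln N/N)$. They also satisfy Lemma 7(1), with the conclusion $X\ge nN^{-S-O(\eta)}$, provided $S\le1-3\eta$.*

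*Proof.* A *test* is a list of tuples of indices, of total length $m$. It *fires* if all nodes of some tuple are open at the threshold in question. Fix a test and condition on the points it names. For each other index $i$, consider the probability of firing given $I=i$ and $g_i$. These are independent variables in $[0,1]$, and their mean is the firing probability $\pi$ for a fresh Gaussian.

By Chernoff, the planted firing probability exceeds $2\pi+4m\ln N/N$ with probability at most $N^{-3m}$. The same holds for not firing. There are at most $(2N)^m$ tests of length $m$, so whp both bounds hold for all tests. This proves the first claim.

For the second, form a test from the constrained nodes on the paths to $m'=\lceil N^{(1+\eta)S+\eta}\rceil$ independent random leaves. By Lemma 7, it fires with probability $1-o(1)$ for a fresh Gaussian. Since $m'\ln N=o(N)$, it also does so for a planted query. If $X<nN^{-\eta}/m'$, however, it fires with conditional probability at most $N^{-\eta}$. ∎

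*Proof of Theorem 2(2) and 2(3).* The size of $V(z)$ is at most $1+\deg r$ plus the total degree of the $z$-open nodes. Each node of $R(z)$ is an open neighbor of $r$ or lies on an edge with two open ends. There are at most $MN$ edges. For planted queries and $z=\gamma^2/2+O(\varepsilon)$, first moments therefore give the upper bounds in
$$|V(z)|=N^{1-z\pm O(\eta)},\qquad|R(z)|=N^{1-2z\pm O(\eta)}.$$
The lower bounds follow from Lemmas 7 and 13 at depth two of a breadth-first tree. This tree is spread by (5), the degree bound, and $z<1/2$. We may thus take $z'=z^--O(\eta)$, which gives cost $N^{1-\gamma^2/2\pm O(\varepsilon)}$.

For uniform queries, $\mathbb E|V(z')|\le N^{1/2+O(\eta)}+2MN^{1-(1-\eta)z'}$, where $z'=(1-O(\varepsilon))\gamma_\rho^2/2$. ∎

*Proof of Theorem 3(2).* By Lemma 10, all but $o(N)$ nodes have depth at most $L+1$. At most $N^{e_k+O(\varepsilon)}=o(N)$ have depth at most $k$. By (I1), a node of depth $\ell\le k+1$ has at most $N^{1-e_\ell+O(\varepsilon)}$ descendants of depth at most $L+1$. Hence
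$$n_\ell=N^{e_\ell\pm O(\varepsilon)}\qquad(1\le\ell\le k+1).$$

Fix $0<z<y$, and note that $F(z)=\max_{1\le\ell\le k+1}(e_\ell-(\ell-1)z)$. For planted queries we claim that, whp,
$$|V(z)|=N^{F(z)\pm O(\varepsilon)},\qquad|R(z)|=N^{F(z)-z\pm O(\varepsilon)}.$$
The upper bounds are first moments. For nodes deeper than $k+1$, we use only their first $k$ or $k+1$ ancestors after $r$, respectively.

For the lower bounds, choose a maximizing $\ell$. Then $e_\ell-\ell z\ge b$, so concavity gives $e_j-jz\ge b/(k+1)$ for $1\le j\le\ell$. A node of depth $j$ has at most $n_\ell N^{-e_j+O(\varepsilon)}$ descendants at depth $\ell$. The tree is thus spread and $\ell z\le1-b$, so Lemmas 7 and 13 prove the claim. Taking $z'=z^--O(\varepsilon)$ gives the planted exponent.

If $x/y$ is not an integer, then $x<ky$. By (7), an insertion links to a node of depth at least $k+1$ with probability $o(1)$. Hence $n_{k+1}=(1-o(1))N$. For uniform queries and small fixed $z$, Lemmas 5 and 7(1) now give, whp,
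$$N^{1-(1+O(\eta))kz}\le|V(z)|\le N^{e_k+O(\varepsilon)}+N^{1-(1-O(\eta))kz}.$$
The last term dominates when $\rho$ is small. Applying this at $z^+$ and $(1-\eta)z^-$ completes the proof. ∎

*Proof of Theorem 3(3).* Here $y=1/(2+3\gamma^2)$, and $z^*:=\gamma^2y$ satisfies $z^*=x-y=1-2x\le1/7$. The claimed exponent is $2x-z^*=F(z^*)$, so we may assume $M\ge2$.

In (I3), the term of depth one is negligible and each deeper term is at most the term of depth two. So $n_2\ge N^{2x-O(\varepsilon)}$. Lemmas 7 and 13 give $|R(z)|\ge N^{2x-2z-O(\varepsilon)}$ for $z$ near $z^*$.

For the upper bound, let $z=z^*+O(\varepsilon)$ and $j=\lceil1/z^*\rceil$. There are at most $N^{2x+(\ell-2)z^*+O(\varepsilon)}$ routes with $\ell<j$ edges. By Lemma 13, they contribute at most $N^{2x-2z^*+O(\varepsilon)}$ to $\mathbb E|R(z)|$.

Any other node of $R(z)$ ends an open path of $j$ nodes, all but possibly the first of depth at least two. By (4) and (I2), there are at most $N^{1+jz^*/2+O(\varepsilon)}$ such paths. Each is open with probability at most $N^{-1+O(\varepsilon)}$. Since
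$$jz^*/2\le(1+z^*)/2\le1-3z^*=2x-2z^*,$$
we get $|R(z)|\le N^{2x-2z^*+O(\varepsilon)}$ whp. We can therefore take $z'=z^*-O(\varepsilon)$.

The set $R(z')$ has at most $N^{x-z^*+O(\varepsilon)}$ nodes of depth one, each of degree at most $N^{x+O(\varepsilon)}$. Its other nodes have degree at most $N^{z^*+O(\varepsilon)}$. Summing degrees gives $|V(z')|\le N^{2x-z^*+O(\varepsilon)}$. ∎

***Discussion 1:* Scope.** The gain comes from nodes of polynomial degree, although the average degree is at most $2M$. HNSW and Vamana cap every node's degree, and Theorems 2 and 3 do not cover such caps. The theorems are asymptotic and need a large ratio $d/\ln N$, so they do not contradict the measured benefit of wider beams in [6]. For $M\ge2$, we determine the planted query exponent only at the two extremes, together with the upper bound in Theorem 3(3). Cycles may change the rest of the curve.

## 5 Cost Modeling

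We now read off the best width for planted queries when $M=1$.

**Modeling the Exponents.** Solving (1) gives
$$x=\frac{2+(1-b)k(k-1)}{k^2+k+2}\quad\text{for }b_{k-1}<b\le b_k,\qquad b_k=\frac{(k-1)(k+2)}{k(k+3)}.$$
The query exponent $c=F(\gamma^2y)$ satisfies
$$1-c=\sum_{i\ge0}\min\big(\gamma^2y,\,(x-iy)_+\big).$$
The sum is concave in $\gamma^2$, equals $x$ at $\gamma=1$, and has $k$ nonzero terms. Therefore
$$\gamma^2x\le1-c\le\gamma^2ky\le\gamma^2(1-b).$$
Every $b<1$ gives a sublinear power law, and the exponent tends to one as $b\to1$.

**The Best Width.** The function $1-c$ is piecewise linear in $b$, with two kinds of breakpoints. Where $x/y$ is an integer, it equals $\gamma^2x\le\gamma^2/2$. Where $x/y=k-1+\gamma^2$, it equals
$$\frac{2k\gamma^2}{(k-1)(k+2)+2(k+1)\gamma^2},$$
which decreases in $k\ge2$. For $\gamma^2\ge2/3$, constant width is therefore optimal among these schedules. For $\gamma^2<2/3$, the optimum is
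$$b^*=\frac{2\gamma^2}{2+3\gamma^2},\qquad c^*=\frac{2+\gamma^2}{2+3\gamma^2}=1-\gamma^2+\frac{3\gamma^4}{2+3\gamma^2}.$$
The last term is the gap to the hashing exponent of [1]. Table 2 shows the oscillation.

**Table 2: Limiting exponents for $M=1$ and $\gamma=1/2$.**

| Width | constant | $b=2/11$ | $b=2/5$ | $b=11/24$ | $b=9/14$ | exact |
|---|---|---|---|---|---|---|
| Build | 1.500 | 1.545 | 1.600 | 1.625 | 1.714 | 2 |
| Query | 0.875 | **0.818** | 0.900 | 0.875 | 0.929 | 1 |

## 6 Conclusion

On random high-dimensional data with a constant number of links per insertion, accurate neighbor lists lead to nearly linear search. A narrow construction beam attaches each point to nodes that a cheap search can reach, and a similar query can later follow the same route. The resulting power law is sublinear, and its exponent is not monotone in construction effort. Whether insertion can retain this advantage under a constant degree cap remains open.
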